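# LIMITS OF THE TAUBERIAN PROPERTY IN MULTIVARIATE SADDLEPOINT APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi (2006) related the saddlepoint of an $M$-estimate of location to one half of the logarithmic tail probability. We determine how far this relation extends to dimension $d\ge2$, for densities proportional to $\exp[-(x^{\mathsf T}Ax)^{\gamma/2}]$. For the spatial median and Huber's estimate it holds exactly when the condition number $\kappa$ of $A$ is at most an explicit threshold. The threshold is $4$ for normal laws and $27/2$ for $\gamma=1$, and no $A$ qualifies if $\gamma>2$. For normal laws beyond the threshold we find the exact worst-case constant. For general scores we take the relation together with its companion for the exponent of the saddlepoint approximation. No bounded gradient of a convex loss satisfies both at all normal laws with a given $\kappa>4$. For every bounded odd score, some $A$ with condition number $\kappa$ makes the lower limit of the ratio of exponent to logarithmic tail at most $13\kappa^{-\gamma/(2\gamma+2)}$. The spatial median attains this order.

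*Key Words and Phrases:* Condition number, Elliptical distribution, $M$-estimate, Saddlepoint approximations, Spatial median, Tauberian theorem.

## 1. Introduction

The saddlepoint method of Daniels (1954) was carried over to multivariate $M$-estimates by Field (1982). Let $X_1,\dots,X_n$ be a sample from a distribution $F$ on $\mathbf R^d$, and let $\hat\theta_n$ solve $\sum_i\psi(X_i-\hat\theta_n)=0$. Put

$$\Lambda_t(a)=\log\int\exp[a\cdot\psi(x-t)]\,dF(x).$$

The saddlepoint $\alpha(t)$ is the minimizer of $\Lambda_t$, and we call $I(t)=-\Lambda_t(\alpha(t))$ the exponent. The approximation to the density of $\hat\theta_n$ at $t$ is $n^{d/2}e^{-nI(t)}$ times a factor free of $n$.

For $d=1$ and a score increasing to a finite limit $M$, Takeuchi (2006, Theorem 4.1) gave the relation

$$\alpha(t)\sim-\frac1{2M}\log(1-F(t))\quad\text{as }t\to\infty.\tag{1.1}$$

His examples are the normal law, the Laplace law and tails of order $\exp[-x^\gamma]$. He pointed out that the score enters (1.1) only through $M$. We ask how much of this survives in several dimensions, where the same examples have a shape as well as a scale.

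We assume the following throughout.

(A. 1) $F$ has a density proportional to $e^{-H(x)}$, where $H(x)=\|x\|_A^\gamma$, $\|x\|_A^2=x^{\mathsf T}Ax$, $\gamma>0$, and $A$ is symmetric and positive definite. The ratio of the largest to the smallest eigenvalue of $A$ is denoted by $\kappa$.

(A. 2) The score $\psi:\mathbf R^d\to\mathbf R^d$ is bounded, measurable and odd, and $N(a)=\operatorname{ess\,sup}_x a\cdot\psi(x)$ is positive for $a\ne0$.

Then $N$ is a norm. Also $\Lambda_t$ is strictly convex and tends to infinity along every ray, so $\alpha(t)$ exists and is unique. We call a score *convex* if it equals almost everywhere the gradient of a convex function $\rho$. We call it *round* if moreover $N(a)=M|a|$ for a constant $M$, where $|\cdot|$ is the Euclidean norm.

NOTE 1.1. The score $x/|x|$ of the spatial median and Huber's score $x\min(1,M/|x|)$ are round. For $d\ge2$ the score of the coordinatewise median is convex but not round.

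The least probability of a half-space containing $t$ is $\exp[-(1+o(1))H(t)]$, so $H(t)$ takes the place of $-\log(1-F(t))$. We say that the *Tauberian property* holds if

$$N(\alpha(t))\sim I(t)\sim\tfrac12H(t)\quad\text{as }|t|\to\infty.\tag{T}$$

For $d=1$ every convex score has this property (Note 2.4). For round scores it is equivalent to $2M|\alpha(t)|\sim H(t)$, the direct analogue of (1.1).

Section 2 reduces (T) to a geometric problem. Section 3 treats round scores. There we find the exact range of $(\gamma,\kappa)$ for (T), a relation that replaces it outside this range, and the extreme constants for normal laws. Section 4 shows that no convex score improves on the normal threshold $4$. Section 5 gives a bound of the right order for all scores satisfying (A. 2).

Tails and large deviation rates of univariate location estimates were studied by Jurečková (1981) and by Kester and Kallenberg (1986). In several dimensions, Zuo (2003) treats tails at a fixed sample size, Arcones (2006) proves large deviation principles for $M$-estimates, and Robinson, Ronchetti and Young (2003) use the exponent as a test statistic. Minsker (2015) and Minsker and Strawn (2023) bound the spatial median in the Euclidean norm. To our knowledge, neither the thresholds nor the bounds over all scores have appeared before.

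## 2. Limit of the Saddlepoint

In this section $d\ge1$. Write

$$K=\{v:a\cdot v\le N(a)\text{ for all }a\},\qquad\partial N(y)=\{v\in K:y\cdot v=N(y)\}.$$

Thus $K$ is a symmetric convex body which contains $\psi(x)$ for almost all $x$, and $\partial N$ is the subdifferential of $N$.

LEMMA 2.1. *We have $0\le I(t)\le N(\alpha(t))$, and $I(t)+N(\alpha(t))\le(1+o(1))H(t)$ as $|t|\to\infty$. Hence $\limsup I/H\le1/2$, and (T) is equivalent to $I\sim H/2$.*

PROOF. The first claim follows from $\Lambda_t(0)=0$ and $\Lambda_t(a)\ge-N(a)$.

Let $0<\varepsilon<1/2$ and take a finite $\varepsilon$-net $\{a_i\}$ of $\{N=1\}$ in the norm $N$. Choose bounded sets $B_i$ of positive measure on which $a_i\cdot\psi>1-\varepsilon$. For each $t$ there is an $i$ with $\alpha(t)\cdot\psi\ge(1-2\varepsilon)N(\alpha(t))$ almost everywhere on $B_i$. Since $H(t+y)\sim H(t)$ uniformly for bounded $y$, integration over $t+B_i$ gives

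$$-I(t)\ge(1-2\varepsilon)N(\alpha(t))-(1+o(1))H(t).$$

As $\varepsilon$ is arbitrary, the lemma follows. □

For $u\ne0$ define

$$\ell_u(a)=\inf\Big\{a\cdot v+\frac{H(u-y)}{H(u)}:\ y\in\mathbf R^d,\ v\in\partial N(y)\Big\},\qquad J(u)=\max_a\ell_u(a).\tag{2.1}$$

The function $\ell_u$ is Lipschitz, and $y=0$ gives $\ell_u(a)\le1-N(a)$, so the maximum exists. Both $\ell_u$ and $J(u)$ depend only on the direction of $u$.

PROPOSITION 2.2. *Let the score be convex. If $|t|\to\infty$ and $t/|t|\to u$, then $I(t)/H(t)\to J(u)$, and every limit point of $\alpha(t)/H(t)$ maximizes $\ell_u$.*

PROOF. Since $\rho$ is convex and Lipschitz, the quotient $(\rho(x+ry)-\rho(x))/r$ has a limit as $r\to\infty$ which is free of $x$. For almost all $x$ the quotient lies between $y\cdot\psi(x)$ and $N(y)$. Hence $\rho(ry)/r\to N(y)$, locally uniformly. Passing to the limit in the subgradient inequality, we obtain

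$$r\to\infty,\quad y_r\to y,\quad\nabla\rho(ry_r)\to v\quad\Longrightarrow\quad v\in\partial N(y).\tag{2.2}$$

Fix $a$, put $r=|t|$ and substitute $x=t-ry$. With $c$ the normalizing constant of $F$,

$$e^{\Lambda_t(H(t)a)}=c\,r^d\int e^{-H(t)\Psi_t(y)}dy,\qquad\Psi_t(y)=a\cdot\psi(ry)+\frac{H(t/r-y)}{H(t/r)}.$$

We have $\Psi_t(y)\ge c_1|y|^\gamma-c_2$ with $c_1>0$, uniformly in $t$. Together with (2.2) this gives $\operatorname{ess\,inf}\Psi_t\ge\ell_u(a)-o(1)$. It also shows that $\int e^{-\Psi_t}$ is bounded. So the displayed integral is at most $\exp[-H(t)(\ell_u(a)-o(1))]$.

Conversely, let $N$ be differentiable at $y_0$ and let $\varepsilon>0$. By (2.2), for large $r$,

$$\Psi_t\le a\cdot\nabla N(y_0)+H(u-y_0)/H(u)+\varepsilon$$

almost everywhere on a fixed ball about $y_0$. Such points $y_0$ suffice for the infimum in (2.1), because $\partial N(y)$ is the closed convex hull of the limits of gradients at points tending to $y$ (Rockafellar (1970), Theorem 25.6).

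Since $\log r=o(H(t))$, we conclude that $-\Lambda_t(H(t)a)/H(t)\to\ell_u(a)$. These functions of $a$ are $1$-Lipschitz for the norm $N$, so the convergence is locally uniform. Their maximizers $\alpha(t)/H(t)$ are bounded by Lemma 2.1, and both assertions follow. □

For a convex score, therefore, the limit points of $I/H$ are exactly the numbers $J(u)$, and (T) means that $J\equiv1/2$.

Let $\phi(u,y)$ be the angle between $u$ and $y$ in the inner product $u^{\mathsf T}Ay$. The infimum of $\|u-\lambda y\|_A/\|u\|_A$ over $\lambda>0$ is $\sin\phi$ if $\phi<\pi/2$, and $1$ otherwise. Since $\partial N$ is constant along rays, $\ell_u(a)\ge J$ is equivalent to

$$N(a)\le1-J,\qquad a\cdot v\ge J-\sin^\gamma\phi(u,y)\quad\text{for }\phi(u,y)<\tfrac\pi2,\ v\in\partial N(y).\tag{2.3}$$

Let $E$ be the set of unit vectors which are the only outer unit normal of $K$ at some boundary point.

LEMMA 2.3. *Let the score be convex and $u\in E$. Then $J(u)=1/2$ if and only if*

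$$u\cdot v\ge N(u)\{1-2\sin^\gamma\phi(u,y)\}\quad\text{for }\phi(u,y)<\tfrac\pi2,\ v\in\partial N(y).\tag{2.4}$$

PROOF. Condition (2.4) is (2.3) with $J=1/2$ and $2a=u/N(u)$, so it is sufficient. Conversely, let $a$ satisfy (2.3) with $J=1/2$, and let $u$ be the only unit normal at $v_0$. Taking $y=u$ gives $1/2\le a\cdot v_0\le N(a)\le1/2$. So $a$ is an outer normal at $v_0$, and $2a=u/N(u)$. □

NOTE 2.4. If $d=1$, then $\phi<\pi/2$ forces $\phi=0$, and (2.4) holds. This recovers (1.1) for the laws (A. 1) and every $\gamma$.

The next lemma is a known form of Wielandt's inequality; see Lin and Sinnamon (2012).

LEMMA 2.5. *Let the unit vectors $u,y$ make a Euclidean angle $\theta\in(0,\pi)$, and let $\phi=\phi(u,y)$. Then $\tan(\theta/2)\le\sqrt\kappa\,\tan(\phi/2)$. Equality holds if $u+y$ and $u-y$ are eigenvectors of $A$ for its largest and smallest eigenvalue respectively.*

PROOF. Let $\lambda_1\le\lambda_2$ be the eigenvalues of the form $A$ on the plane of $u$ and $y$, so that $\lambda_2/\lambda_1\le\kappa$. Then

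$$\tan\frac\phi2=\frac{\sqrt{\lambda_1\lambda_2}\,\sin\theta}{\|u\|_A\|y\|_A+u^{\mathsf T}Ay}.$$

The denominator is at most $\frac12\|u+y\|_A^2\le\lambda_2(1+\cos\theta)$, which gives the inequality. In the stated case $\|u\|_A=\|y\|_A$, so $\tan(\phi/2)=\|u-y\|_A/\|u+y\|_A=\kappa^{-1/2}\tan(\theta/2)$. □

## 3. Tauberian Property for Round Scores

From now on $d\ge2$. Define

$$\kappa_\gamma=\inf_{0<\phi<\pi/2}\ \frac{\sin^\gamma\phi}{1-\sin^\gamma\phi}\,\cot^2\frac\phi2.\tag{3.1}$$

THEOREM 3.1. *Let the score be round. For all $A$ and $\gamma$,*

$$M|\alpha(t)|+I(t)\sim H(t)\quad\text{as }|t|\to\infty.\tag{3.2}$$

*Moreover (T), the relation $2M|\alpha(t)|\sim H(t)$, and the inequality $\kappa\le\kappa_\gamma$ are equivalent.*

PROOF. Rescaling the score changes neither $I$ nor $N(\alpha)$, so we take $M=1$, here and in the later proofs for round scores. Put $h(v)=\sin^\gamma\min\{\phi(u,v),\pi/2\}$. Then

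$$\ell_u(a)=\min_{|v|=1}\{a\cdot v+h(v)\}.\tag{3.3}$$

Let $a$ be a maximizer, and suppose that $|a|<1-J(u)$. On the hemisphere $v\cdot Au\le0$ we have $h=1$, so $a\cdot v+h(v)\ge1-|a|>J(u)$ there. For small $\varepsilon>0$ it follows that $(a+\varepsilon Au)\cdot v+h(v)>J(u)$ on the whole sphere. This contradicts maximality. Hence $|a|=1-J(u)$, and Proposition 2.2 gives (3.2). The first equivalence follows from (3.2).

Here $E$ is the whole sphere. With $\theta$ the Euclidean angle between $u$ and $y$, condition (2.4) reads $\sin^2(\theta/2)\le\sin^\gamma\phi$, that is,

$$\tan^2\frac\theta2\le\frac{\sin^\gamma\phi}{1-\sin^\gamma\phi}.$$

By Lemma 2.5, the largest value of the left side over pairs with a given $\phi$ is $\kappa\tan^2(\phi/2)$. So $J\equiv1/2$ if and only if $\kappa\le\kappa_\gamma$. □

NOTE 3.2. For $\gamma=2$ the function in (3.1) is $(1+\sec\phi)^2$, so $\kappa_2=4$. Thus a normal law has property (T) exactly when its largest principal standard deviation is at most twice its smallest. For $\gamma=1$ the function is $2/\{\tau(1-\tau)^2\}$ with $\tau=\tan(\phi/2)$, so $\kappa_1=27/2$. For $\gamma>2$, letting $\phi\to0$ gives $\kappa_\gamma=0$. Hence for $\gamma>2$ the formula $\alpha(t)\sim t^\gamma/2M$ of Takeuchi (2006, Note 4.3) does not extend even to spherical laws.

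We now measure the failure for normal laws. For $\kappa>4$ let $s>1$ be the root of

$$2s^3+s^2+1=\kappa,$$

and for $\kappa\le4$ let $s=1$. Put

$$j(\kappa)=\frac{3s-1}{2s(s+1)}.$$

Then $j(\kappa)=1/2$ for $\kappa\le4$, and $j(\kappa)\sim\frac32(2/\kappa)^{1/3}$ as $\kappa\to\infty$. We need an elementary lemma.

LEMMA 3.3. *Let $s>1$, $L=s(s+1)^2$ and $D=(s-1)^2(s+1)$. For each real $b_0$ there is a $\chi\in[-\pi/2,\pi/2]$ such that*

$$(\tan\eta-b_0)^2\ge L\tan^2\frac{\eta-\chi}2-D\quad\text{for all }|\eta|<\pi/2.\tag{3.4}$$

PROOF. The inequality holds at $\eta=\chi$. Let $U_+$ and $U_-$ be the sets of $\chi$ for which it fails at some $\eta>\chi$ and at some $\eta<\chi$ respectively. They are open in $[-\pi/2,\pi/2]$, with $\pi/2\notin U_+$ and $-\pi/2\notin U_-$. If they covered the interval, they would have a common point $\chi$ by connectedness.

Suppose so, and let (3.4) fail at $\eta_1<\chi<\eta_2$. Put $p=\tan\frac{\eta_2-\chi}2$, $q=\tan\frac{\chi-\eta_1}2$ and $w=pq$. Since $\eta_2-\eta_1<\pi$, we have $0<w<1$. On the one hand,

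$$\tan\eta_2-\tan\eta_1=\frac{2\sin(\eta_2-\eta_1)}{\cos(\eta_2-\eta_1)+\cos(\eta_2+\eta_1)}\ge2\tan\frac{\eta_2-\eta_1}2=\frac{2(p+q)}{1-w}.$$

On the other hand, the two failures and the Cauchy–Schwarz inequality give

$$\tan\eta_2-\tan\eta_1<\sqrt p\,\sqrt{Lp-D/p}+\sqrt q\,\sqrt{Lq-D/q}\le(p+q)\sqrt{L-D/w}.$$

Hence $4w<(1-w)^2(Lw-D)$. This contradicts the identity

$$4w-(1-w)^2(Lw-D)=\{(s+1)w-(s-1)\}^2(s+1-sw).\qquad\square$$

THEOREM 3.4. *Let the score be round and $F$ normal, that is, $\gamma=2$. Then*

$$\liminf_{|t|\to\infty}\frac{I(t)}{H(t)}=j(\kappa),\qquad\limsup_{|t|\to\infty}\frac{M|\alpha(t)|}{H(t)}=1-j(\kappa).$$

*Both values are the limits along an axis of least variance.*

PROOF. By Theorem 3.1 we may assume $\kappa>4$, and it suffices to treat $I/H$. With $L$ and $D$ as in Lemma 3.3, we have $\kappa=L+D$ and $\beta:=1-j(\kappa)=\kappa/(2L)$.

Let $e_1,e_2$ be unit eigenvectors of $A$ for its largest and smallest eigenvalue, and put

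$$v_\pm=s^{-1}\big(e_1\pm\sqrt{s^2-1}\,e_2\big).\tag{3.5}$$

Then $\cos^2\phi(e_1,v_\pm)=\kappa/(\kappa+s^2-1)=\beta(s+1)/s$. Take $u=e_1$ and $J=J(e_1)$ in (2.3), and average over $v_\pm$. We get

$$\frac{1-J}s\ge\frac{a\cdot e_1}s\ge J-1+\frac{\beta(s+1)}s,$$

so $J(e_1)\le1-\beta$.

It remains to show that $J(u)\ge1-\beta$ for every $u$. Let $\nu=Au/|Au|$, and rescale $u$ so that $u=\nu+b$ with $b\perp\nu$. A unit vector $v$ with $\phi=\phi(u,v)<\pi/2$ has the form $(\nu+z)/\sqrt{1+|z|^2}$ with $z\perp\nu$. Vectors perpendicular to $\nu$ are $A$-orthogonal to $u$. Hence $\|u\|_A\le\|u-b\|_A=\|\nu\|_A$, and

$$\tan\phi=\frac{\|z-b\|_A}{\|u\|_A}\ge\frac{|z-b|}{\sqrt\kappa}.\tag{3.6}$$

For a unit vector $e$, the pair $a=\beta e$, $J=1-\beta$ satisfies (2.3) if $\beta(1+e\cdot v)\ge\cos^2\phi$ for all such $v$. By (3.6) it is enough that

$$(\kappa+|z-b|^2)(1+e\cdot v)\ge2L\quad\text{for all }z\perp\nu.\tag{3.7}$$

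Write $b=b_0\omega$ with a unit vector $\omega\perp\nu$. Take $\chi$ from Lemma 3.3 and set $e=\nu\cos\chi+\omega\sin\chi$. For fixed $|z|$, both factors in (3.7) are positive affine functions of $z\cdot\omega\in[-|z|,|z|]$. Their product is log-concave, so it is least at an endpoint. We may therefore assume that $z=\omega\tan\eta$ with $|\eta|<\pi/2$. Then $1+e\cdot v=2\cos^2\frac{\eta-\chi}2$, and (3.7) is exactly (3.4). □

Table 1 lists some of the limits along an axis of least variance. If (1.1) extended to these laws, the last row would be identically $1$.

Table 1.

| $\kappa$ | $\le4$ | 10 | 21 | 64 | 276 |
|---|---|---|---|---|---|
| $\lim I/H$ | 1/2 | 7/15 | 5/12 | 1/3 | 7/30 |
| $\lim 2M\lvert\alpha\rvert/H$ | 1 | 16/15 | 7/6 | 4/3 | 23/15 |

The same constant governs an inequality for arbitrary distributions. On the line, mean and median differ by at most one standard deviation (Hotelling and Solomons (1932)). The Euclidean version for the spatial median is also known; see Minsker and Strawn (2023, Theorem 3.3). Comparison of norms turns it into the inequality below with constant $\kappa$. The best constant is $1$ for $\kappa\le4$ and grows only like $\kappa^{1/3}$.

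COROLLARY 3.5. *Let $X$ be any random vector in $\mathbf R^d$ with finite second moments, and let $m$ minimize $\mathbf E|X-m|$. Then*

$$\|m-\mathbf EX\|_A^2\le\frac{1-j(\kappa)}{j(\kappa)}\ \mathbf E\|X-\mathbf EX\|_A^2,$$

*and for every $A$ the constant is attained.*

PROOF. Put $Y=X-m$ and $j=j(\kappa)$, and assume $\mathbf EY\ne0$. Minimality of $m$ is equivalent to $|\mathbf E[Y/|Y|;\,Y\ne0]|\le P(Y=0)$. So, with $N=|\cdot|$, there is a random vector $V\in\partial N(Y)$ with $\mathbf EV=0$.

Insert $(y,v)=(Y,V)$ in (2.1) with $\gamma=2$ and take expectations. Since $J(u)\ge j$, we get $\mathbf E\|u-Y\|_A^2\ge j\|u\|_A^2$ for all $u$. The choice $u=\mathbf EY/(1-j)$ gives $\|\mathbf EY\|_A^2\le(1-j)\mathbf E\|Y\|_A^2$, which is equivalent to the claim. Equality holds when $Y$ is $0$ with probability $1/(s+1)$, and is otherwise equally likely to be either vector in (3.5). □

## 4. Optimality of the Threshold

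We next ask whether a different convex loss tolerates a larger condition number. The body $K$ is called *smooth* if it has only one outer unit normal at each boundary point.

THEOREM 4.1. *Fix a convex score, $\gamma>0$ and $\kappa\ge1$. Suppose that (T) holds for every $A$ with condition number $\kappa$.*

*(a) If $\gamma=2$, then $\kappa\le4$.*

*(b) If $K$ is smooth, then $\kappa\le\kappa_\gamma$, and equality implies that the score is round.*

PROOF. Put $\phi_\kappa(\theta)=2\arctan\{\kappa^{-1/2}\tan(\theta/2)\}$. Given $u\in E$ and a unit vector $y$ at angle $\theta$ from $u$, choose $A$ so that equality holds in Lemma 2.5. Lemma 2.3 gives

$$u\cdot v\ge N(u)\{1-2\sin^\gamma\phi_\kappa(\theta)\}\quad\text{for }v\in\partial N(y),\ \phi_\kappa(\theta)<\tfrac\pi2.\tag{4.1}$$

By continuity this holds for all $u$ in the closure $\bar E$.

(a) Suppose that $\kappa>4$. Rescale the score so that the minimum of $N$ on the unit sphere is $1$, attained at $\nu$. Then $K$ contains the unit ball, and $\nu\in\partial N(\nu)$.

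If $\bar E\setminus\{\nu\}$ accumulates at $\nu$, apply (4.1) with $y=v=\nu$. Along a sequence $\theta\downarrow0$ we get

$$\cos\theta\ge1-2\sin^2\phi_\kappa(\theta)=1-2\theta^2/\kappa+O(\theta^4),$$

which is impossible for $\kappa>4$.

Otherwise $E'=\bar E\setminus\{\pm\nu\}$ is compact. A convex body is the intersection of its tangent half-spaces (Rockafellar (1970), Theorem 18.8), that is,

$$K=\{v:u\cdot v\le N(u)\text{ for all }u\in E\}.\tag{4.2}$$

In particular $E'$ is not empty. Write each $u\in E'$ as $\nu\cos\theta+\omega\sin\theta$, with $0<\theta<\pi$ and a unit vector $\omega\perp\nu$. Let

$$r=\min_{u\in E'}\frac{N(u)-\cos\theta}{\sin\theta}>0.$$

By (4.2), every point $\nu+z$ with $z\perp\nu$ and $|z|\le r$ lies in $K$, and hence in $\partial N(\nu)$.

Let $u$ attain the minimum, and put $v=\nu-r\omega$. Then $u\cdot v=2\cos\theta-N(u)$. Symmetry of $K$ gives $u\cdot v\ge-N(u)$, so $\theta\le\pi/2$. Thus (4.1) applies with $y=\nu$, and it yields

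$$\cos\theta\ge N(u)\cos^2\phi_\kappa(\theta)\ge\cos^2\phi_\kappa(\theta).$$

This is a contradiction, because

$$\sin^2\phi_\kappa(\theta)\le\frac4\kappa\tan^2\frac\theta2<\frac{1-\cos\theta}{1+\cos\theta}\le1-\cos\theta.$$

(b) Now $E$ is the whole sphere. Let $f$ be the restriction of $N$ to a great circle, parametrized by arc length. It is positive, Lipschitz and $2\pi$-periodic. With $g(\theta)=1-2\sin^\gamma\phi_\kappa(\theta)$, inequality (4.1) gives

$$f(x)\cos\theta\pm f'(x)\sin\theta\ge f(x\pm\theta)\,g(\theta)\quad\text{for almost all }x.\tag{4.3}$$

Integration over a period shows that $\cos\theta\ge g(\theta)$ whenever $\phi_\kappa(\theta)<\pi/2$. As in Theorem 3.1, this means $\kappa\le\kappa_\gamma$.

Suppose that $\kappa=\kappa_\gamma$, so that $\gamma\le2$. If $\gamma<2$, the function in (3.1) tends to infinity at both endpoints. Its infimum is then attained, and $g(\theta)=\cos\theta$ for some admissible $\theta\in(0,\pi)$. For this $\theta$ the two sides of (4.3) have the same integral, so they agree almost everywhere. The Fourier coefficients of $f$ therefore satisfy

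$$\hat f(k)\,\{ik\sin\theta-(e^{ik\theta}-1)\cos\theta\}=0.$$

If the second factor has real part zero, then it equals $ik\sin\theta$. So it does not vanish for $k\ne0$, and $f$ is constant.

If $\gamma=2$, then $g(\theta)=\cos\theta+O(\theta^4)$. Adding the two inequalities (4.3) gives $f(x+\theta)+f(x-\theta)-2f(x)\le C\theta^4$ for small $\theta$, uniformly in $x$. Hence $f''\le0$ as a distribution, and the periodic function $f$ is again constant.

In both cases $N$ is constant on every great circle, so the score is round. □

## 5. Bound for Arbitrary Scores

Finally we drop convexity, and with it all regularity of the score. Put

$$q=\kappa^{-\gamma/(2\gamma+2)},$$

so that $q=\kappa^{-1/3}$ for normal laws.

THEOREM 5.1. *Let $d\ge2$, $\gamma>0$ and $\kappa\ge1$.*

*(a) For every score satisfying (A. 2) there is an $A$ with condition number $\kappa$ such that*

$$\liminf_{|t|\to\infty}I(t)/H(t)\le13\,q.$$

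*(b) For every round score and every $A$ with condition number $\kappa$,*

$$\liminf_{|t|\to\infty}I(t)/H(t)\ge\tfrac17\,(1-4^{-1/\gamma})^{1/2}\,q.$$

PROOF. (a) Suppose that the lower limit exceeds $13q$ for every such $A$. Then $q<1/26$ by Lemma 2.1. We shall show that the saddlepoints belonging to different orientations of $A$ are too far apart to fit in $\mathbf R^d$.

Take a maximal set of unit vectors $\nu_1,\dots,\nu_m$ with mutual distances at least $2q$. The balls of radius $2q$ about them cover the sphere, so their projections cover the unit ball of $\mathbf R^{d-1}$. Hence

$$m\ge(2q)^{-(d-1)}.\tag{5.1}$$

Let $A_i$ have eigenvalue $1$ along $\nu_i$ and $1/\kappa$ on its orthogonal complement. Denote the corresponding functions by $H_i$, $I_i$ and $\alpha_i$. Note that $H_i(r\nu_i)=r^\gamma$, and put $a_i=\alpha_i(r\nu_i)/r^\gamma$. By Lemma 2.1 and our supposition, $0<N(a_i)\le1$ for large $r$.

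For $i\ne k$ put

$$y_{ik}=\frac{2(\nu_i-\nu_k)}{|\nu_i-\nu_k|^2}.$$

Then $y_{ki}=-y_{ik}$, $\nu_i\cdot y_{ik}=1$ and $|y_{ik}|\le1/q$. So $\nu_i-y_{ik}$ is perpendicular to $\nu_i$ and has length at most $1/q$, which gives

$$H_i(\nu_i-y_{ik})\le(q\sqrt\kappa)^{-\gamma}=q.$$

Let $v_{ik}$ be the average of $\psi$ over the ball of radius $1$ about $ry_{ik}$. Then $v_{ik}\in K$ and $v_{ki}=-v_{ik}$. Restrict the integral defining $\Lambda_{r\nu_i}$ to those $x$ for which $r\nu_i-x$ lies in this ball. Jensen's inequality gives

$$-I_i(r\nu_i)\ge-r^\gamma\{a_i\cdot v_{ik}+q+o(1)\}.$$

There are finitely many pairs, so we can fix $r$ with $a_i\cdot v_{ik}\ge\varepsilon:=12q$ for all $i\ne k$. The vectors $b_i=a_i/N(a_i)$ then satisfy

$$N(b_i-b_k)\ge(b_i-b_k)\cdot v_{ik}=b_i\cdot v_{ik}+b_k\cdot v_{ki}\ge2\varepsilon.$$

Thus the open $N$-balls of radius $\varepsilon$ about the $b_i$ are disjoint, and they lie in $\{1-\varepsilon<N<1+\varepsilon\}$. The usual comparison of volumes gives

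$$m\varepsilon^d\le(1+\varepsilon)^d-(1-\varepsilon)^d\le2d\,\varepsilon(1+\varepsilon)^{d-1}.$$

Since $2d\le4^{d-1}$, this and (5.1) imply $1/(2q)\le4+1/(3q)$. Hence $q\ge1/24$, a contradiction.

(b) We bound (3.3) from below. Use the notation $u=\nu+b$ and $z$ of (3.6), whose proof does not involve $\gamma$. Let $C=(1-4^{-1/\gamma})^{-1/2}$, and let $S$ be the set of unit vectors with $h(v)<q/2$. On $S$ we have $\tan\phi\le Cq^{1/\gamma}$, so

$$|z-b|\le\sqrt\kappa\,Cq^{1/\gamma}=C/q=:R\ge1.$$

It remains to consider the angle under which this disc is seen, an idea used by Minsker (2015, Lemma 2.1).

If $|b|\le2R$, take $a=\nu/2$. On $S$ we have $a\cdot v\ge1/(2\sqrt{1+9R^2})\ge1/(7R)$. Off $S$, the sum $a\cdot v+h(v)$ is at least $q/2$ when $v\cdot\nu>0$, and at least $1/2$ otherwise.

If $|b|>2R$, take $a=qu/(4|u|)$. On $S$ we have $|\nu+z-u|<|u|/2$, so $v$ is within the angle $\pi/6$ of $u$, and $a\cdot v\ge q/5$. Off $S$, the sum is at least $q/2-q/4$.

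In both cases $J(u)\ge q/(7C)$, and Proposition 2.2 completes the proof. □

NOTE 5.2. In Theorems 4.1 and 5.1(a) the orientation of the law must be allowed to depend on the score. If $A$ is known and $\gamma\le2$, the score $\nabla\|x\|_A$ has property (T), by Theorem 3.1 and a linear change of variables. Estimates which fit the shape from the data are outside our setting.

NOTE 5.3. For normal laws with condition number $\kappa$, the best worst-case value of $\liminf I/H$ over all scores satisfying (A. 2) lies between $j(\kappa)\sim\frac32(2/\kappa)^{1/3}$ and $13\kappa^{-1/3}$, in every dimension $d\ge2$. We have not determined it exactly for $\kappa>4$, nor whether smoothness can be removed from Theorem 4.1(b).
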